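# Minimax Swap Regret in Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how swap regret in adversarial combinatorial bandits depends on the number of actions $N$. Known algorithms either have regret of order $N\sqrt T$ or improve on the trivial bound $T$ by only a logarithmic factor. We show that when actions contain $m\le d^{1/12}$ out of $d$ elements, the minimax swap regret is $\min\{T,\sqrt{dNT}\}$ at every horizon, up to factors polylogarithmic in $N$. The lower bound holds for online shortest paths. We then show that this formula fails once $\log N$ is well above $\sqrt d$. For every action set, a second algorithm reaches inverse-polynomial average swap regret in $\exp(\widetilde O(\sqrt d))$ days, with high probability and against adaptive adversaries. The exponent $\sqrt d$ is optimal for every action set with $2^{\Omega(d)}$ actions. As a consequence, correlated equilibria of extensive-form games can be computed to inverse-polynomial accuracy in subexponential time.

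## 1 Introduction

**Background on adversarial combinatorial bandits.** On each of $T$ days, a learner picks a feasible set of at most $m$ out of $d$ elements, such as a path in a graph. She sees only the total reward of the elements she picked. The number $N$ of feasible sets can be of order $d^m$. For external regret this does little harm, since exponential weights achieves $O(\sqrt{dT\log N})$ [DHK07, CL12, BCK12].

**From external to swap regret.** Swap regret [BM07] allows the benchmark to replace each action by any other. Minimizing it leads to correlated equilibria. Two kinds of guarantees are known in combinatorial bandits.

- Ignoring the structure gives $O(N\sqrt T)$ [Ito20].
- Kontogiannis, Pollatos, Mertikopoulos and Panageas [KPMP26], building on [DDFG24, PR24], gave an efficient algorithm with regret $O(T\log(d\log T)/\log T)$. It needs $\exp(\widetilde O(1/\epsilon))$ days to reach average regret $\epsilon$.

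From [DFGSZ24], they also derived a lower bound of $\Omega(T/\log^6T)$. It requires $m\ge d^{12/13}$ and stops at $T=\exp(\Omega(d^{1/14}))$, far below $N$. This leaves the basic question open:

> *What is the optimal swap regret in combinatorial bandits, and can the structure make it polynomially small before the horizon reaches the number of actions?*

| Result | Swap regret | Range |
|---|---|---|
| [Ito20] | $O(N\sqrt T)$ | all |
| [KPMP26] | $O(T\log(d\log T)/\log T)$ | all |
| [DFGSZ24], lower bound | $\Omega(T/\log^6T)$ | $m\ge d^{12/13}$, $T\le\exp(\Omega(d^{1/14}))$ |
| **Theorem 4.1(i)** | $O(\sqrt{dNT\log N})$ | all |
| **Theorem 4.1(ii), lower bound** | $\min\{T,\sqrt{dNT}\}/\mathrm{polylog}\,N$ | $m\le d^{1/12}$, all $T$ |
| **Theorem 4.2** | $\epsilon T+\exp(O(\sqrt d\log^4(d/\epsilon)))$ | all |

*Table 1. Swap regret in combinatorial bandits. Lower bounds are for worst-case action sets.*

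**Our contributions.** Our main result determines the minimax rate for sparse actions.

**Theorem** (Abridged; see Theorem 4.1). *Swap regret $O(\sqrt{dNT\log N})$ is always achievable. For large $d$ and $m\le d^{1/12}$, there is a shortest-path problem with $N=d^{\Theta(m)}$ paths on which every learner suffers $\min\{T,\sqrt{dNT}\}/\mathrm{polylog}\,N$, for every $T$.*

So in this range, passing from external to swap regret replaces $\log N$ by $N$. The slow decay of the bound in [KPMP26] is unavoidable until $T\approx dN$. For constant $m$, the worst-case rate at long horizons is $\widetilde\Theta(d^{(m+1)/2}\sqrt T)$.

Some restriction on $m$ is necessary. Theorem 4.2 shows that $\exp(\widetilde O(\sqrt d))$ days always suffice for inverse-polynomial average regret, however large $N$ is. Proposition 4.3 shows that every action set needs $\exp(\widetilde\Omega(\sqrt{\log N}))$ days. The algorithm behind Theorem 4.2 is explicit, and it computes correlated equilibria in time $\exp(\widetilde O(\sqrt d))$ (Corollary 4.4).

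**Technical Overview.** The lower bound begins with a tree of phases that has actions at every node, as in [DDFG24, PR24]. An action is rewarded when the current phase lies below its node. This is an equality test between long strings, which is not linear in low dimension. Hashing makes it approximately linear, but a learner can then concentrate each action on the rare phases where its hash collides.

We arrange that *a collision can only lower a reward*. The learner then gains nothing from collisions, while the swap function avoids them by drawing a new hash seed. The number of actions grows by only a polylogarithmic factor. The additional factor $\sqrt d$ comes from a hidden bonus placed on actions that already exist.

The algorithm for large action sets best responds to calibrated forecasts [FV97]. Its core is a *planner*, which announces vectors and later has to reproduce them from points it has not yet seen. The planner keeps its errors dominated by a Gaussian and recurses on the Gaussian width of the points. Each level of the recursion gains a factor $1+\widetilde\Omega(1/\sqrt d)$ in width, so $\widetilde O(\sqrt d)$ levels suffice.

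## 2 Preliminaries

**Combinatorial Bandits.** The action set $\mathcal A\subseteq\{0,1\}^d$ has $N\ge2$ elements, each with at most $m$ ones. On day $t$ the adversary fixes $R_t\in\mathbb R^d$ with $|R_t\cdot M|\le1$ for all $M\in\mathcal A$. The learner draws $M_t\in\mathcal A$ and observes $r_t=R_t\cdot M_t$.

An oblivious adversary fixes all rewards in advance. An adaptive one may use the past, but not the learner's current randomness. When all actions have the same size, as in Theorem 4.1(ii), an affine change gives the reward range $[0,1]$ of [KPMP26]. In the algorithms we assume that $\mathcal A$ spans $\mathbb R^d$; otherwise we work in its span.

**Notions of Regret.** With $\phi$ ranging over all maps $\mathcal A\to\mathcal A$, let
$$\mathrm{SwapReg}_T=\max_\phi\,\mathbb E\sum_{t\le T}R_t\cdot(\phi(M_t)-M_t),\qquad \widehat{\mathrm{SwapReg}}_T=\max_\phi\sum_{t\le T}R_t\cdot(\phi(M_t)-M_t).$$
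The first is the notion of [KPMP26]. It is at most the expectation of the second, the *realized* swap regret.

**Gaussian notation.** We write $\mathbb B$ for the Euclidean unit ball, $g$ for a standard Gaussian vector, and $C$ for absolute constants. For a Lipschitz function $f$, put
$$F_f(x,\Sigma)=\mathbb Ef(x+\Sigma^{1/2}g),\qquad c(f)=\mathbb E\nabla f(g)=\mathbb E[gf(g)],$$
$$\mathsf H(f)=\mathbb E[\nabla f(g)g^\top]=\mathbb E[(gg^\top-I)f(g)].$$
If $f$ is convex, then $\mathsf H(f)\succeq0$ and $F_f$ is nondecreasing in $\Sigma$.

For a compact convex set $Y$ with support function $h_Y$, the *width* is $w(Y)=\mathbb Eh_Y(g)$. The *Steiner point* is $c(Y)=c(h_Y)\in Y$, and $\mathsf H(Y)=\mathsf H(h_Y)$. We use
$$w(Y)=\operatorname{tr}\mathsf H(Y)\le\sqrt d\,\|\mathsf H(Y)\|_F,\qquad \operatorname{diam}Y\le\sqrt{2\pi}\,w(Y).\tag{1}$$

## 3 Two No-Swap-Regret Combinatorial Bandit Algorithms

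### 3.1 Swap-Exp2

The first algorithm is the reduction of [BM07], with one linear reward estimate shared by all of its learners. By the Kiefer–Wolfowitz theorem, there is a distribution $\pi_0$ on $\mathcal A$ whose second-moment matrix $\Sigma_0$ satisfies $M^\top\Sigma_0^{-1}M\le d$ for all $M\in\mathcal A$.

> **Algorithm 1 (Swap-Exp2).** Let $\eta=\sqrt{N\log N/(4dT)}$ and $\gamma=\eta d$. For each $M\in\mathcal A$, keep an exponential-weights distribution $q_{t,M}$ on $\mathcal A$ with rate $\eta$. On day $t$:
> 1. Solve $\pi_t=(1-\gamma)\sum_M\pi_t(M)q_{t,M}+\gamma\pi_0$ and play $M_t\sim\pi_t$.
> 2. Set $\Sigma_t=\mathbb E_{\pi_t}[MM^\top]$ and $\widetilde R_t=r_t\Sigma_t^{-1}M_t$.
> 3. Give learner $M$ the gains $M'\mapsto\pi_t(M)\,\widetilde R_t\cdot M'$.
>
> If $T<dN\log N$, play arbitrarily instead.

### 3.2 The algorithmic framework of Swap-Ledger

The second algorithm relies on the following object.

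**Definition 3.1.** A *$(\theta,D)$-planner* reads points $z_1,z_2,\ldots\in\mathbb B$.

- On reading $z_s$, it opens *account* $s$ and announces a *pledge*. This is a nonnegative combination of $z_1,\dots,z_s$ with total weight at least $1$.
- After each read, it may make *deposits* into older accounts. A deposit is a vector $\omega z$ with $0\le\omega\le\theta$. The point $z$ must lie in the convex hull of the points read after both the opening of the account and its previous deposit.

The *balance* $b_s$ is the sum of the deposits minus the pledge. After any number $n$ of reads, we require $\sum_{s\le n}\|b_s\|\le\theta n+D$.

Fix a 2-approximate barycentric spanner $E_1,\dots,E_d\in\mathcal A$ [AK08]. Thus each action is $M=\sum_ia_i(M)E_i$ with $|a_i(M)|\le2$. Put $v(M)=\sqrt d\,a(M)$ and $y_t=(R_t\cdot E_i)_{i\le d}/\sqrt d$. Then
$$R_t\cdot M=\langle v(M),y_t\rangle,\qquad\|v(M)\|\le2d,\qquad y_t\in\mathbb B.$$
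For an accuracy $\epsilon$ and a batch length $T_b\ge1$, set
$$\tau=\frac{\epsilon}{110d},\quad\Gamma=\frac{2\sqrt d}\tau,\quad\theta=\frac{\tau^2}{32\Gamma^2},\quad\alpha=\frac{\tau}{4\Gamma^2T_b},\quad Q=\frac{T_b}\theta .$$
Each account $s$ carries a *forecast* $p_s\in\mathbb B$ and a *price* $u_s\in\mathbb B$. Let $\Pi$ be the projection onto $\mathbb B$.

> **Algorithm 2 (Swap-Ledger).** Play in epochs of $n_0=\lceil3D/(\theta\tau)\rceil$ batches. Each epoch starts a new $(\theta,D)$-planner in $\mathbb R^{d+1}$. In each batch:
> 1. Find either (a) $z\in\mathbb B$ with $\langle u_s,z-p_s\rangle\ge\tau$ for all open accounts, or (b) a distribution $\pi$ on them with $\mathbb E_{s\sim\pi}\langle u_s,y-p_s\rangle\le2\tau$ for all $y\in\mathbb B$.
> 2. In case (a), give $(z,1)/\sqrt2$ to the planner.
>    - For each deposit $\omega(z',1)/\sqrt2$ into an account $s$, set $u_s\leftarrow\Pi(u_s-\alpha Q\omega(z'-p_s))$.
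>    - For the new account $s$, define $p_s$ by writing its pledge as a multiple of $(p_s,1)$. Set $u_s=0$, and let $\pi$ be the point mass on $s$.
> 3. On each of the next $T_b$ days, draw $s_t\sim\pi$.
>    - With probability $\tau$, play a uniformly random $E_i$ and set $\hat y_t=(\sqrt d/\tau)\,r_te_i$.
>    - Otherwise play $M(p_{s_t})\in\arg\max_M\langle v(M),p_{s_t}\rangle$ and set $\hat y_t=0$.
>    - Update $u_{s_t}\leftarrow\Pi(u_{s_t}+\alpha(\hat y_t-p_{s_t}))$.

One of (a) and (b) exists by the minimax theorem. The inequality in (b) holds in both cases, because a new account has price zero.

**Lemma 3.2 (From planning to swap regret).** *Against any adaptive adversary, the expected realized swap regret in an epoch of $T_0=n_0T_b$ days is at most $24d\tau T_0$.*

### 3.3 Instantiating the planner

In this subsection $d$ denotes the dimension of the planner's points. Fix a small constant $c_1$, and then a large constant $C_0$. Set
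$$\ell=\lceil C_0\log(d/\theta)\rceil,\quad\delta=e^{-\ell},\quad\kappa=\frac{10^{-4}}{\ell^2},\quad\eta=\frac{c_1}{\ell^2\sqrt d},\quad W_j=\frac{(1+\eta)^j}{4\sqrt d},\quad\nu=\Big\lceil\frac{4\ell d}\theta\Big\rceil.$$
Let $L=O(\sqrt d\,\ell^3)$ be the least integer with $W_L\ge2d/\theta$. Define
$$V=2+8\ell dL,\qquad D_0=3V\nu,\qquad J_j=\lceil3\nu D_{j-1}/\delta\rceil,\qquad D_j=5VJ_j.$$

A call $\mathrm{Plan}_j(S)$ receives an invertible matrix $S$, called its *frame*. All of its vectors and sets are expressed in the coordinates $S^{-1}z$. It runs for as long as its caller gives it points.

> **Algorithm 3 (Plan).**
>
> $\mathrm{Plan}_0(S)$: On reading $z$, open an account with pledge $z$. Deposit $z/\nu$ into each of the last (at most) $\nu$ accounts previously opened by this call.
>
> *A window at level $j\ge1$:* Give points to a new call $\mathrm{Plan}_{j-1}(S)$ while their convex hull has width at most $W_{j-1}$. The first point that would violate this goes alone to another new call $\mathrm{Plan}_{j-1}(S)$, and closes the window. Return the convex hull of all points of the window.
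>
> $\mathrm{Plan}_j(S)$, for $j\ge1$: Run a window, obtaining $Y_0$. Set
> $$\sigma=\|\mathsf H(Y_0)\|_F,\quad\mu=\frac{\ell}{2\sigma},\quad\bar c_0=c(Y_0),\quad A_1=\frac{\kappa\mu}4\mathsf H(Y_0),\quad B_1=0.$$
> Then run cycles $h=1,2,\dots$:
> 1. Put $\Sigma_h=I+A_h-B_h$. Give the next $J_j$ points to a new call $\mathrm{Plan}_{j-1}(S\Sigma_h^{1/2})$, adding $\mu\bar c_{h-1}$ to each pledge. Let $P_h$ be these accounts, and let $b'_s$ be their final balances within that call.
> 2. For $i=1,\dots,\nu$, run a window, obtaining $Y_{h,i}$, and put $x_{h,i}=\mu(c(Y_{h,i})-\bar c_{h-1})$. Choose points $y_s\in Y_{h,i}$, for $s\in P_h$, that minimize (2). Deposit $(\mu/\nu)y_s$ into account $s$.
> 3. Set $\bar c_h=\operatorname{avg}_ic(Y_{h,i})$, $A_{h+1}=\frac{\kappa\mu}4\operatorname{avg}_i\mathsf H(Y_{h,i})$ and $B_{h+1}=4\operatorname{avg}_ix_{h,i}x_{h,i}^\top$.

A *test function* is a convex function that is 1-Lipschitz in the original coordinates. The objective in Step 2 is
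$$\sup_{\psi\text{ test}}\Big\{\operatorname{avg}_{s\in P_h}\psi\big(b'_s+\mu(y_s-\bar c_{h-1})\big)-F_\psi\big(x_{h,i},\,\Sigma_h-\kappa\mu\mathsf H(Y_{h,i})\big)\Big\}.\tag{2}$$

**Theorem 3.3 (Planner).** *For $\theta\in(0,1/2]$, the call $\mathrm{Plan}_L\big(\frac{\theta}{2\sqrt d}I\big)$ is a $(\theta,D_L)$-planner, and $D_L=\exp(O(\sqrt d\log^4(d/\theta)))$.*

### 3.4 Proof Sketch of Theorem 3.3

We show by induction that level $j$ keeps the balances approximately dominated by a standard Gaussian in convex order, provided its points have width at most $W_j$. Inside a window, level $j-1$ already does this.

A closed window $Y$ has almost the full width $W_j$. Hence $c(Y)$ and $\mathsf H(Y)$ are almost the same for all closed windows, and can be predicted from earlier ones. The freedom to choose a deposit in $Y$ removes $\kappa\mu\mathsf H(Y)$ from the covariance of the balances (Lemma D.4).

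The recursive call in Step 1 can therefore be given a larger covariance. This shrinks the width it sees by about $\|\mathsf H(Y)\|_F/\ell$. By (1), that is a fraction of at least about $1/(\ell\sqrt d)$ of the width. The prediction errors are charged to the next cycle, and they telescope. The proof is in Appendices D and E.

## 4 Main Results

### 4.1 Swap Regret Bounds

**Theorem 4.1 (Minimax swap regret).**

*(i) For every action set, Swap-Exp2 has $\mathrm{SwapReg}_T\le4\sqrt{dNT\log N}$.*

*(ii) Let $d\ge2$, $m\ge1$ and $\Lambda=m\log_2d$, and suppose that $d\ge C\Lambda^{11}$. There is a directed acyclic multigraph with at most $d$ edges and $N\ge(d/(C\Lambda^{11}))^m$ source–sink paths, each with $m$ edges, with the following property. For every $T$ and every learner, some oblivious reward sequence forces*
$$\mathrm{SwapReg}_T\ \ge\ \frac1C\min\Big\{\frac T{\Lambda^3},\ \frac{\sqrt{dNT}}{\Lambda^{10}}\Big\}.$$

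For large $d$ and $m\le d^{1/12}$ we have $\Lambda=\Theta(\log N)$. Together with the trivial bound $2T$, the two parts then match up to $\mathrm{polylog}\,N$. For $m=d^{o(1)}$ the graph has $d^{(1-o(1))m}$ paths, which is nearly the largest possible number of actions.

**Theorem 4.2 (Subexponential horizon).** *Let $\mathcal A\subset\mathbb R^d$ be any finite set, and let $\epsilon,\beta\in(0,1/2]$. For every $T$ and every adaptive adversary, Swap-Ledger with the batch length of Appendix F satisfies, with probability at least $1-\beta$,*
$$\widehat{\mathrm{SwapReg}}_T\le\epsilon T+\exp\big(C\sqrt d\log^4(d/\epsilon)\big)\log(1/\beta).$$

In particular, no bound like Theorem 4.1(ii) can hold when $\log N\ge\sqrt d\log^5d$. In the other direction, all large action sets are hard.

**Proposition 4.3 (Tightness).** *Suppose that $\mathcal A\subseteq\{0,1\}^d$ shatters $d_0\ge C$ coordinates. For $T\le\exp(\sqrt{d_0}/(C\log d_0))$, every learner has $\mathrm{SwapReg}_T\ge T/(4d)$ on some oblivious sequence, even with full information.*

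By the Sauer–Shelah lemma one can take $d_0\ge\log N/\log(d+1)$. So for every action set with $\log N=\widetilde\Omega(d)$, the number of days needed for average swap regret $d^{-2}$ is $\exp(\widetilde\Theta(\sqrt d))$.

### 4.2 Per-Iteration Complexity and Correlated Equilibria

We count real arithmetic, square roots and random samples at unit cost, and assume a linear optimization oracle for $\mathcal A$. Swap-Exp2 needs $\mathrm{poly}(N,d)$ time per day.

After the spanner is computed, Swap-Ledger can be run with $\mathrm{poly}(d,\log(1/\epsilon))$ operations and one oracle call per day (Appendix F). This is achieved by spreading the planner's work over a long epoch. Its memory is $\exp(O(\sqrt d\log^4(d/\epsilon)))$.

**Corollary 4.4.** *Consider a $k$-player game with payoffs in $[-1,1]$. Suppose that each player has a finite action set in $\mathbb R^d$ with a linear optimization oracle, and a payoff that is linear in her own action. With probability at least $2/3$, an $\epsilon$-correlated equilibrium can be computed using $\mathrm{poly}(k)\exp(O(\sqrt d\log^4(d/\epsilon)))$ operations, oracle calls and payoff queries.*

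*Proof.* Let every player run Swap-Ledger with accuracy $\epsilon/2$ and $\beta=1/(3k)$. Stop when the bound of Theorem 4.2 is at most $\epsilon T$, and output the empirical distribution of play. ∎

Through the sequence form, this covers normal-form correlated equilibria of perfect-recall extensive-form games of size $d$. To our knowledge, it is the first subexponential-time algorithm for them at arbitrary inverse-polynomial accuracy.

## 5 Conclusion

For sparse actions, the minimax swap regret of combinatorial bandits is $\min\{T,\sqrt{dNT}\}$ up to polylogarithmic factors in $N$. For large action sets, the linear structure caps the horizon at $\exp(\widetilde O(\sqrt d))$.

We have not located the transition, which lies between $\log N\approx d^{1/11}$ and $\log N\approx d^{1/2}$. Our bounds also leave open the rates of particular sparse families, such as permutations, and whether Theorem 4.2 is achievable with polynomial memory.

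## A Further Related Work

**Lower bounds.** Trees with rewards that increase with depth come from [DDFG24]; see also [PR24]. The embedding of [DFGSZ24] makes such rewards linear using nearly orthogonal vectors, at the cost of far more actions than days. Our hidden bonus is analyzed as in [ACFS02], and the bounded noise is taken from [BCC26]. Proposition 4.3 adapts the randomly labeled trees used for calibration by Peng [Pen25] and Zou; see the account in [Tan27].

**Calibration and equilibria.** The algorithms of [Pen25, FGMS25, FM26] need exponentially many rounds in $1/\epsilon$. Tang [Tan27] shows that calibration on the ball needs $\exp(\Omega(\sqrt d))$ rounds when $d\le1/\epsilon^2$. The forecasts of Swap-Ledger match this up to logarithmic factors in the exponent. The hardness theorems of [ADFGSZ26] concern correlated equilibria of polynomial support, while Corollary 4.4 outputs a larger support.

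**Techniques.** Giving simulated points to the planner follows response-based approachability [BS15]. The stability of Steiner points under small changes of width was used in [BKLLS20]. Lemma D.3 plays the role of the $MM^*$ estimate for non-symmetric bodies, due to Bizeul and Klartag and sharpened in [Biz26]. We prove the form that we need directly.

## B Lower Bounds

### B.1 Proof of Theorem 4.1(ii)

Fix an integer $h\ge7$. Let $L=mh$ and $r=24L$, and let $p$ be a prime in $[400mL^3,800mL^3]$. Write $v\preceq z$ if the string $v$ is a prefix of $z$.

**The graph.** An action is a triple $(v,b,x)$, where $v$ is a binary string of length $j\le L$, $b\in[r]$ and $x\in\mathbb F_p$. Cut $v$ into blocks $v^1,\dots,v^m$ of $h$ bits each. The last blocks are shorter or empty if $j<L$. Define the hash $\chi_x(u)=\sum_iu_ix^i\in\mathbb F_p$. Two distinct strings of the same length at most $L$ have equal hashes for at most $L$ values of $x$.

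For each $(j,b,x)$, build a component with a start vertex $(0,0)$ and vertices $(i,a)$ for $i\in[m]$ and $a\in\mathbb F_p$. From $(i-1,a)$ there is one edge for each possible value $u$ of the $i$th block. It leads to $(i,a+x^{(i-1)h}\chi_x(u))$. Merge all start vertices into a source, and all vertices of layer $m$ into a sink.

Source–sink paths correspond bijectively to actions. The $i$th edge of a path determines $(j,b,x)$, the block $v^i$, and the hash of $v^1\cdots v^{i-1}$. There are at most $(L+1)rp\cdot mp2^h\le C_1L^{11}2^h$ edges, and
$$2^L\le N=(2^{L+1}-1)rp\le CL^52^L.$$

**The rewards.** Split the days into phases of $n=\lceil T/2^L\rceil$ days, the last possibly shorter. Index the phases by strings $z\in\{0,1\}^L$ in lexicographic order. Draw the following independently and uniformly:

- a symbol $\sigma_v\in[r]$ for each $v$ with $|v|<L$;
- a string $c_z\in\{0,1\}^h$ for each phase $z$.

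Define weights in $[1,2]$ by
$$w_z(j,b)=1+\frac jL+\frac1{8L}\mathbf 1\{j<L,\ z_{j+1}=1,\ \sigma_{z_1\cdots z_j}=b\}.$$
An action $M=(v,b,x)$ is *lucky* in phase $z$ if $|v|=L$ and $v^1=c_z$. Its *ideal score* is
$$f_z(M)=w_z(|v|,b)\,\mathbf 1\{v\preceq z\}+4\cdot\mathbf 1\{M\text{ is lucky}\}.$$

Let $z^1,\dots,z^m$ be the blocks of the first $|v|$ bits of $z$. The $i$th edge of $M$ *raises an alarm* if
$$\chi_x(v^1\cdots v^{i-1})=\chi_x(z^1\cdots z^{i-1})\quad\text{and}\quad v^i\ne z^i.$$
Define the *actual score* $\tilde f_z(M)$ by replacing $\mathbf 1\{v\preceq z\}$ with one minus the number of alarms. This score is a sum over the edges of $M$, and $|\tilde f_z|\le6m$.

If $v\preceq z$, there are no alarms. Otherwise the first differing block raises one, and every further alarm requires a hash collision. Hence
$$\tilde f_z\le f_z,\qquad\operatorname{avg}_{x'}\tilde f_z(v,b,x')\ \ge\ f_z(v,b,x)-\frac{2mL}p\ \ge\ f_z(v,b,x)-\frac1{200L^2}.\tag{3}$$

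For a small constant $c_2$, let $\Delta=\min\{1/(24m),\,c_2\sqrt{2^h/n}\}$. With independent $\xi_t$ uniform on $[-1,1]$, the reward on a day $t$ of phase $z$ is
$$R_t\cdot M=\xi_t+\Delta(1-\xi_t^2)\,\tilde f_z(M).$$
This is linear in $M$, because we can add $\xi_t$ to every edge leaving the source.

For $|a|\le1/4$, the map $\xi\mapsto\xi+a(1-\xi^2)$ is an increasing bijection of $[-1,1]$, so the rewards are admissible. The image of a uniform $\xi$ has density $\frac12(1-4ay+4a^2)^{-1/2}$ at $y$. This density is bounded below and Lipschitz in $a$. So the KL divergence between the laws for $a$ and $a'$ is at most $C(a-a')^2$.

**Step 1: reduction to ideal scores.** Let $\pi_t(M)$ be the probability of playing $M$ on day $t$, conditional on all the $\sigma_v$ and $c_z$. Let $z(t)$ be the phase of day $t$, and put
$$\mathcal S(f)=\max_\phi\sum_{t,M}\pi_t(M)\big(f_{z(t)}(\phi(M))-f_{z(t)}(M)\big).$$
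Since $\xi_t$ is independent of $M_t$, the swap regret averaged over the noise is at least $\frac23\Delta\,\mathcal S(\tilde f)$.

Take the optimal $\phi$ for $f$, and replace the seed of every image by a uniformly random $x'$. By (3),
$$\mathcal S(\tilde f)\ge\mathcal S(f)-T/(200L^2).\tag{4}$$

**Step 2: what the learner cannot guess.** Call a day of phase $z$ *prescient* if the learner plays some $(v,\sigma_v,x)$ with $v0\preceq z$. The symbol $\sigma_v$ affects only phases below $v1$, and these come later. So the expected number of prescient days is at most $T/r$.

Next, fix a phase $z$ of length $n'\le n$. Condition on the history before it and on all hidden variables except $c_z$. Let $\mathbb P_c$ be the law of the phase when $c_z=c$, and let $\mathbb P_0$ be its law when no action is lucky. Let $n_c$ count the plays with $|v|=L$ and $v^1=c$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_c)\le C\Delta^2\,\mathbb E_0n_c$, and $\sum_cn_c\le n'$. By Pinsker's and Jensen's inequalities,
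$$\operatorname{avg}_c\mathbb E_cn_c\le n'\big(2^{-h}+C\Delta\sqrt{n2^{-h}}\big)\le n'/36$$
when $c_2$ is small. So the expected number of days on which a lucky action is played is at most $T/36$.

**Step 3: the ideal regret.** Fix an action $M=(v,b,x)$ with positive mass $\sum_t\pi_t(M)$. Let $q(u)$ be the fraction of this mass in phases with prefix $u$. Let $\rho$ be the gain in ideal score, per unit mass, of the best replacement for $M$. Call $M$ *cheap* if $\rho<1/(50L^2)$.

*Suppose that $M$ is cheap and $|v|=j<L$.* Replacing $v$ by the empty string gives $\rho\ge1-2q(v)$, so $q(v)\ge0.49$. Let $u,u'$ be the two children of $v$, in either order. Replacing $v$ by $u$ gives
$$\rho\ge\Big(1+\frac{j+1}L\Big)q(u)-\Big(1+\frac jL+\frac1{8L}\Big)q(v)\ge\frac{7q(v)}{8L}-2q(u').$$
Thus both $q(v0)$ and $q(v1)$ are at least $1/(6L)$.

If $b\ne\sigma_v$, replacing $b$ by $\sigma_v$ gains $q(v1)/(8L)\ge1/(48L^2)$, which is impossible for a cheap action. So $b=\sigma_v$, and at least a $1/(6L)$ fraction of the mass of $M$ is prescient. By Step 2, such actions have expected total mass at most $6LT/r=T/4$.

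*Suppose that $M$ is cheap and $|v|=L$.* Let $\lambda$ be the fraction of its mass on which it is lucky. Its average score is $2q(v)+4\lambda$. The empty string scores at least $1$. A string of length $L$ that starts with $c_v$ scores at least $4q(v)$.

Averaging these two replacements gives $\rho\ge\frac12-4\lambda$, so $\lambda\ge1/9$. By Step 2, such actions have expected total mass at most $9T/36=T/4$.

**Conclusion.** The actions that are not cheap have expected mass at least $T/2$, so $\mathbb E\,\mathcal S(f)\ge T/(100L^2)$. By (4), some reward sequence gives
$$\mathrm{SwapReg}_T\ge\frac{\Delta T}{300L^2}\ge\frac1{CL^2}\min\Big\{\frac Tm,\ \sqrt{2^h2^LT}\Big\}.$$

Finally, let $h$ be the largest integer with $C_1\Lambda^{11}2^h\le d$. The assumption on $d$ gives $h\ge7$. Also $L\le\Lambda$, so the graph has at most $d$ edges. The bounds $2^h\ge d/(2C_1\Lambda^{11})$ and $N\ge2^L\ge N/(C\Lambda^5)$ give the theorem. ∎

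### B.2 Proof of Proposition 4.3

For an integer $L\ge2$, put $\vartheta=1/(32L)$, $k=\lceil\log_2(32L)\rceil$ and $n=32L(kL+1)$. By the assumptions, we can choose $L$ with $nk\le d_0$ and $T\le2^{L-1}$.

Identify $nk$ shattered coordinates with the pairs $(i,j)$, where $i\in[n]$ and $0\le j<k$. Rewards will depend only on the pattern $a$ of an action on these coordinates. Every pattern occurs, so it suffices to consider swaps between patterns. Give $(i,j)$ the cost $\vartheta2^j$, and let $\mathrm{cost}_i(a)$ be the total cost of the pairs $(i,\cdot)$ in $a$.

Label the nodes of a complete binary tree with $L$ levels by independent uniform symbols from $[n]$. Let $S_t$ be the set of symbols on the path to leaf $t$. The score of $a$ on day $t$ is
$$\sum_{(i,j)\in a}\big(\mathbf 1\{i\in S_t\}-\vartheta2^j\big),$$
and its reward is the score divided by $2n$. This lies in $[-1,1]$. Let $\pi_t(a)$ be the probability of playing $a$ on day $t$, given the labels.

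If $a$ has total cost above $kL+1$, replacing it by the empty pattern gains at least $1$ in score on every day.

Now let $a$ have total cost at most $kL+1$. The leaves from $t$ onward are partitioned by at most $L$ subtrees. Let $U_t$ be the set of symbols at their roots. It is independent of the rewards before day $t$, and hence of $\pi_t$. Call $t$ *good* for $a$ if
$$\sum_{i\in U_t}\big(\vartheta+\mathrm{cost}_i(a)\big)\le\tfrac14.$$
The left side has mean at most $1/16$, so $t$ is good with probability at least $3/4$.

Take the first good day $t$, if there is one. For each $i\in U_t$, add to $a$ the cheapest missing pair $(i,j)$. It exists because $\mathrm{cost}_i(a)\le1/4<\vartheta(2^k-1)$, and it costs at most $\vartheta+\mathrm{cost}_i(a)$. For every $t'\ge t$, the set $S_{t'}$ meets $U_t$. So this swap gains at least
$$\sum_{t'}\pi_{t'}(a)\big(\mathbf 1\{t'\text{ is good}\}-\tfrac14\big).$$
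If no day is good, the identity swap satisfies the same bound. Summing over $a$ and taking expectations gives a gain in score of at least $T/2$. The regret is therefore at least $T/(4n)\ge T/(4d)$. ∎

## C Proof of Theorem 4.1(i)

If $T<dN\log N$, the trivial bound $2T$ suffices. Otherwise $\gamma\le1/2$.

Since $\Sigma_t\succeq\gamma\Sigma_0$, we have $\eta|\widetilde R_t\cdot M'|\le\eta d/\gamma=1$. Put $\bar q_t=\sum_M\pi_t(M)q_{t,M}$. Then $\bar q_t\le2\pi_t$ and $\|\bar q_t-\pi_t\|_1\le2\gamma$.

Apply the second-order bound for exponential weights to learner $M$ with comparator $\phi(M)$, and sum over $M$. Using $\pi_t(M)^2\le\pi_t(M)$,
$$\sum_{t,M}\widetilde R_t\cdot\big(\pi_t(M)\phi(M)-\bar q_t(M)M\big)\le\frac{N\log N}\eta+2\eta\sum_{t,M'}\pi_t(M')(\widetilde R_t\cdot M')^2.$$
The sum over $M'$ equals $r_t^2M_t^\top\Sigma_t^{-1}M_t$, whose expectation is at most $d$. The estimate $\widetilde R_t$ is unbiased. Hence
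$$\mathrm{SwapReg}_T\le\frac{N\log N}\eta+2\eta dT+2\gamma T=4\sqrt{dNT\log N}.\qquad∎$$

## D Gaussian Estimates

Let $\ell,\delta,\kappa$ be as in Section 3.3. Call $(x,\Sigma)$ *near* if $\|x\|^2$ and $\|\Sigma-I\|_F$ are both at most $10^{-3}/\ell$. The near pairs form a convex set.

**Lemma D.1.** *Let $G\ge0$ be $\lambda$-Lipschitz, and put $a=\mathbb EG(g)+\delta\lambda$.*

*(i) $\|c(G)\|\le4\sqrt\ell\,a$ and $\|\mathsf H(G)\|_F\le8\ell a$.*

*(ii) If $\|x\|^2$ and $\|\Sigma-I\|_F$ are at most $2\cdot10^{-3}/\ell$, then $a/2\le F_G(x,\Sigma)+\delta\lambda\le2a$.*

*Proof.* The Gaussian Poincaré inequality gives $\|G\|_2\le\mathbb EG+\lambda\le a/\delta$. For a polynomial $q$ of degree $k$, Hölder's inequality and hypercontractivity give
$$|\mathbb E\,qG|\le\|q\|_{2\ell}\,\|G\|_1^{1-1/\ell}\|G\|_2^{1/\ell}\le e(2\ell)^{k/2}\|q\|_2\,a.$$
For (i), take $q=\langle g,v\rangle$, and then $q=\langle gg^\top-I,E\rangle$ with $E$ symmetric. The latter has $\|q\|_2=\sqrt2\|E\|_F$.

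For (ii), put $E=\Sigma-I$, $\Sigma_t=I+tE$ and $G_t(g)=G(tx+\Sigma_t^{1/2}g)$. The function $G_t$ is $2\lambda$-Lipschitz, and
$$\frac d{dt}\mathbb EG_t=\langle c(G_t),\Sigma_t^{-1/2}x\rangle+\tfrac12\langle\mathsf H(G_t),\Sigma_t^{-1/2}E\Sigma_t^{-1/2}\rangle.$$
By (i), $\big|\frac d{dt}\log(\mathbb EG_t+\delta\lambda)\big|\le12\sqrt\ell\|x\|+16\ell\|E\|_F\le\log2$. ∎

**Lemma D.2.** *Let $\psi$ be convex and $\lambda$-Lipschitz. At every near pair,*
$$\tfrac12\mathsf H(\psi)-C\delta\lambda I\preceq\nabla_x^2F_\psi(x,\Sigma)\preceq2\mathsf H(\psi)+C\delta\lambda I.\tag{5}$$
*If $A,B\succeq0$ have Frobenius norm at most $1$ and $(x,I+A-B)$ is near, then*
$$F_\psi(x,I+A-B)\le F_\psi(0,I)+\langle c(\psi),x\rangle+\langle\mathsf H(\psi),xx^\top+A-\tfrac14B\rangle+C\sqrt d\,\delta\lambda.\tag{6}$$

*Proof.* For a unit vector $v$, let
$$G(x)=v^\top(\nabla^2F_\psi)(x/\sqrt2,I/2)\,v=2\,\mathbb E\big[(\langle g,v\rangle^2-1)\,\psi((x+g)/\sqrt2)\big].$$
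This function is nonnegative and $2\lambda$-Lipschitz. Moreover, $v^\top\nabla^2F_\psi(x,\Sigma)v=F_G(\sqrt2x,2\Sigma-I)$. So Lemma D.1(ii) gives (5).

For (6), move along segments from $(0,I)$ to $(x,I)$ and then to $(x,I+A-B)$. Apply (5) together with the heat equation $\partial_\Sigma F_\psi=\frac12\nabla_x^2F_\psi$. ∎

**Lemma D.3.** *Let $\psi$ be convex and $\lambda$-Lipschitz, and let $Y$ be compact and convex with $c(Y)=0$. Put $U=\mathbb Eh_Y(-\nabla\psi(g))$. Then*
$$\langle\mathsf H(\psi),\mathsf H(Y)\rangle\le6\ell^2(U+\delta\lambda\operatorname{diam}Y).$$

*Proof.* Let $g_\rho$ be a standard Gaussian vector with correlation $\rho$ to $g$. Expanding in Hermite polynomials,
$$\varphi(\rho):=\mathbb E\langle\nabla\psi(g),\nabla h_Y(g_\rho)\rangle=\sum_ka_k\rho^k.$$
Here $a_0=0$ and $a_1=\langle\mathsf H(\psi),\mathsf H(Y)\rangle$. Also $\sum_k|a_k|\le\lambda\operatorname{diam}Y$ by Cauchy–Schwarz.

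The function $\varphi$ is nondecreasing on $(-1,1)$. Indeed, for smooth convex functions, $\varphi'(\rho)=\mathbb E\langle\nabla^2\psi(g),\nabla^2h_Y(g_\rho)\rangle\ge0$. The general case follows by mollification, since the gradients converge in $L^2$.

Because $\nabla h_Y\in Y$, we also have $\varphi\ge-U$. Hence $|\varphi|\le U$ on $[-1/e,0]$. On this interval, the truncation of the series at degree $\ell$ is bounded by $U+\delta\lambda\operatorname{diam}Y$. Markov's inequality for polynomials bounds its derivative at $0$, which is $a_1$, by $2e\ell^2$ times this quantity. ∎

**Lemma D.4.** *Let $\psi$ be convex and $\lambda$-Lipschitz, and let $Y$ be compact and convex with $\|\mathsf H(Y)\|_F\le\ell$. Put $\psi^Y(x)=\min_{y\in Y}\psi(x+y-c(Y))$. If $(x,\Sigma)$ and $(x,\Sigma-\kappa\mathsf H(Y))$ are near, then*
$$F_{\psi^Y}(x,\Sigma)\le F_\psi(x,\Sigma-\kappa\mathsf H(Y))+C\sqrt d\,\ell\delta\lambda.$$

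*Proof.* Translate $Y$ so that $c(Y)=0$. The function $\psi^Y$ is convex and $\lambda$-Lipschitz, and $G=\psi-\psi^Y$ is nonnegative. For each $y\in Y$,
$$\psi(g)\ge\psi^Y(g-y)\ge\psi^Y(g)-\langle\nabla\psi^Y(g),y\rangle.$$
Therefore $\mathbb EG\ge\mathbb Eh_Y(-\nabla\psi^Y(g))$.

Write $\mathsf H(\psi)=\mathsf H(\psi^Y)+\mathsf H(G)$. Apply Lemma D.3 to the first term and Lemma D.1(i) to the second. Since $\operatorname{diam}Y\le3\sqrt d\,\ell$ by (1),
$$\kappa\langle\mathsf H(\psi),\mathsf H(Y)\rangle\le14\kappa\ell^2\,\mathbb EG+C\sqrt d\,\ell\delta\lambda\le\tfrac12\mathbb EG+C\sqrt d\,\ell\delta\lambda.$$
By (5) and the heat equation, the difference $F_\psi(x,\Sigma)-F_\psi(x,\Sigma-\kappa\mathsf H(Y))$ obeys the same upper bound, with a larger $C$.

By Lemma D.1(ii), $F_\psi(x,\Sigma)-F_{\psi^Y}(x,\Sigma)=F_G(x,\Sigma)\ge\frac12\mathbb EG-\delta\lambda$. Subtracting gives the claim. ∎

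## E Proof of Theorem 3.3

Call $\mathrm{Plan}_j(S)$ *valid* if the convex hull of the points it has received has width at most $W_j$ in its frame. The top call is valid, since the unit ball has width at most $2d/\theta$ in its frame. For use in Appendix F, we assume only that a closed window has width at least $(1-\eta)W_{j-1}$.

**Lemma E.1.** *Every call is valid and has $\|S\|\le V$. At levels $j\ge1$:*

- *$\mu\le4\ell d$, and $\|\mathsf H(\mu Y)\|_F\le\ell$ for every closed window $Y$;*
- *$\mu\|\bar c_h-\bar c_0\|\le1$;*
- *the pairs $(x_{h,i},\Sigma_h)$ and $(x_{h,i},\Sigma_h-\kappa\mu\mathsf H(Y_{h,i}))$ are near.*

*Proof.* We argue from the top down. Consider a valid call at level $j\ge1$. Let $K$ be the convex hull of its points, and write $W=W_{j-1}$. By (1), $\sigma\ge W/(2\sqrt d)$. Hence $\mu\le4\ell d$ and $\eta W\le2c_1\sigma/\ell^2$.

*Closed windows resemble each other.* For a closed window $Y$, the function $h_K-h_Y$ is nonnegative and $3W$-Lipschitz, and has mean at most $2\eta W$. Since $\delta\le\eta$, Lemma D.1(i) gives, for small $c_1$,
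$$\|c(Y)-c(K)\|\le Cc_1\sigma\ell^{-3/2},\qquad\|\mathsf H(Y)-\mathsf H(K)\|_F\le Cc_1\sigma/\ell\le\sigma/10.\tag{7}$$
It follows that
$$\|\mathsf H(\mu Y)\|_F\le\ell,\qquad\|A_h\|_F\le\kappa\ell/4,\qquad\mu^2\|\bar c_h-\bar c_0\|^2,\ \|x_{h,i}\|^2,\ \|B_h\|_F\le Cc_1^2/\ell.$$
This proves the three listed claims.

*The recursive calls are valid.* Calls inside windows are valid by construction. For the call in Step 1, note that
$$\Sigma_h^{-1}\preceq I-(A_h-B_h)+4A_h^2+4B_h^2\preceq I+2B_h-\tfrac12A_h.$$
By (7), $0.9\sigma\le\|\mathsf H(K)\|_F\le1.1\sigma$ and $\langle\mathsf H(K),\mathsf H(Y)\rangle\ge0.72\sigma^2$. So $\frac18\langle\mathsf H(K),A_h\rangle\ge10^{-6}\sigma/\ell$.

Translate $K$ to contain the origin, and apply (6) to $h_K$:
$$\begin{aligned}w(\Sigma_h^{-1/2}K)=F_{h_K}(0,\Sigma_h^{-1})&\le w(K)+\langle\mathsf H(K),2B_h-\tfrac18A_h\rangle+C\sqrt d\,\delta W\\&\le W+2\eta W+(Cc_1^2-10^{-6})\,\sigma/\ell\ \le\ W.\end{aligned}$$
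The second line uses $C\sqrt d\,\delta\le\eta$, which holds for large $C_0$, and then the smallness of $c_1$.

*The frames stay bounded.* We have $S\mathsf H(Y)=\mathbb E[y(g)g^\top]$, where $y(g)=S\nabla h_Y(g)\in\mathbb B$. This matrix has operator norm at most $1$. Thus $\|S\Sigma_h^{1/2}\|^2\le\|S\|^2+\mu\|S\|$, and $\|S\|$ grows by at most $4\ell d$ per level. ∎

In particular, deposit weights are at most $\theta$, and all balances have norm at most $V$ in the original coordinates. The deposits into an account use successive disjoint sets of points, because those of level $j$ begin after its call at level $j-1$ has ended. So the rules of Definition 3.1 are respected.

Put $\delta'=C_2\sqrt d\,\ell V\delta$ for a large absolute constant $C_2$.

**Lemma E.2.** *Suppose that a call at level $j$ has received $n$ points. Let $b_s$ count only the pledges and deposits of this call and its descendants. Then, in its frame, every test function satisfies*
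$$\sum_s\psi(b_s)\le n\big(F_\psi(0,I)+j\delta'\big)+D_j.$$

*Proof.* In the frame, $\psi$ is $V$-Lipschitz. Normalize it so that $\psi(0)=0$. Then $F_\psi(0,I)\ge0$, and $\psi(b_s)\le V$ for every account.

*Level 0.* All but the last $\nu$ accounts have $b_s=\frac1\nu\sum_{i=1}^\nu(z_{s+i}-z_s)$. By (1), $\|b_s\|_1\le\sqrt{2\pi d}\,W_0\le\sqrt{2/\pi}$. So $1+\sqrt{\pi/2}\,\langle b_s,\operatorname{sign}g\rangle$ is a probability density relative to the Gaussian measure, with mean $b_s$. Jensen's inequality gives
$$\psi(b_s)\le F_\psi(0,I)+\langle b_s,v\rangle,\qquad v=\sqrt{\pi/2}\;\mathbb E[\psi(g)\operatorname{sign}g].$$
Here $\|v\|\le2V$, by the Bessel and Poincaré inequalities. The sum of these balances telescopes to a vector of norm at most $\nu$. The remaining accounts add at most $V\nu$, which gives $D_0$.

*Level $j\ge1$: one window.* Write $J=J_j$, and fix a window $Y=Y_{h,i}$. The expression in braces in (2) is continuous and convex in $(y_s)$ on a compact convex set, and affine in $\psi$. By Ky Fan's minimax theorem, we may exchange the minimum and the supremum.

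For fixed $\psi$, the minimum of the $s$th term is $\psi^{\mu Y}(b'_s+x_{h,i})$. This is again a test function of $b'_s$. By induction, its average over $P_h$ is at most
$$F_{\psi^{\mu Y}}(x_{h,i},\Sigma_h)+(j-1)\delta'+D_{j-1}/J.$$
By Lemma D.4, the optimal value of (2) is therefore at most
$$\zeta:=(j-1)\delta'+D_{j-1}/J+C\sqrt d\,\ell V\delta.$$

*One cycle.* After a complete cycle, $b_s$ is the average over $i$ of the arguments of $\psi$ in (2). Use convexity, then (6), and then the definitions in Step 3:
$$\begin{aligned}\operatorname{avg}_{s\in P_h}\psi(b_s)\le{}&F_\psi(0,I)+\zeta+C\sqrt d\,V\delta+\mu\langle c(\psi),\bar c_h-\bar c_{h-1}\rangle\\&+\big\langle\mathsf H(\psi),\ \tfrac14(B_{h+1}-B_h)-(A_{h+1}-A_h)\big\rangle.\end{aligned}$$

*All accounts.* The last two terms telescope over $h$. Since $\|c(\psi)\|$ and $\|\mathsf H(\psi)\|_F$ are at most $V$, they contribute at most $2VJ$ to the sum over accounts. The set $P_h$ of an incomplete cycle contributes at most $VJ$.

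Every other account was opened inside a window, where the induction hypothesis applies in the same frame. There are at most $1+\nu(n/J+1)$ windows, each with at most two calls. So the terms $D_{j-1}$, from windows and cycles together, sum to at most
$$(2\nu+1)D_{j-1}\,n/J+2(\nu+1)D_{j-1}\le\delta n+2J.$$
Adding these contributions proves the lemma with $D_j=5VJ$. ∎

Apply Lemma E.2 to the top call, with $\psi$ the Euclidean norm of the original coordinates. Then $F_\psi(0,I)\le\theta/2$. Also $L\delta'=\mathrm{poly}(d,\ell)\,e^{-\ell}\le\theta/2$ for large $C_0$. Finally, $D_j\le e^{O(\ell)}D_{j-1}$, so $D_L=e^{O(\ell L)}=\exp(O(\sqrt d\,\ell^4))$. ∎

## F Analysis of Swap-Ledger

### F.1 Proof of Lemma 3.2

Let $n$ be the number of accounts at the end of the epoch, and put $Z=2Q(\theta n+D)$. Let $\mathsf M=Q\sum\omega$, where the sum is over all deposits.

A pledge has the form $a(p_s,1)/\sqrt2$ with $a\ge1$ and $p_s\in\mathbb B$. So the deposits into account $s$ satisfy $\|\sum\omega(z'-p_s)\|\le2\|b_s\|$ and $\sum\omega\ge1-2\|b_s\|$. Hence
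$$\sum_s\Big\|Q\sum\omega(z'-p_s)\Big\|\le Z,\qquad\mathsf M\ge Qn-Z.\tag{8}$$

Projected gradient ascent on $\mathbb B$, started at $0$ with increments $\Delta_i$, satisfies
$$\Big\|\sum_i\Delta_i\Big\|\le\sum_i\langle u^{(i)},\Delta_i\rangle+\frac1{2\alpha}+\frac\alpha2\sum_i\|\Delta_i\|^2,\tag{9}$$
where $u^{(i)}$ is the iterate before $\Delta_i$. We apply (9) to every price and bound the resulting terms.

- **Days.** The estimate $\hat y_t$ is unbiased given $s_t$, and $\|\hat y_t-p_{s_t}\|\le\Gamma$. A price moves by at most $\alpha\Gamma T_b$ during the days of a batch. So each day contributes at most $2\tau+2\alpha\Gamma T_b\le3\tau$ in expectation.
- **Deposits.** The point $z'$ of a deposit into $s$ is an average of points $z$ that satisfied $\langle u_s,z-p_s\rangle\ge\tau$ when they were read. Suppose that $s$ was drawn on $k$ days since its previous deposit or its opening. Then $\langle u_s,z'-p_s\rangle\ge\tau-2\alpha\Gamma k$ at the time of the deposit. As $Q\omega\le T_b$, all deposits together contribute at most $-\tau\mathsf M+\tau T_0/2$.
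- **Squares.** These sum to at most $\frac\alpha2(\Gamma^2T_0+4T_b\mathsf M)\le\tau T_0/8+\tau\mathsf M/2$.

For the analysis only, also apply (9) in each account to the mean-zero increments $y_t-\hat y_t$. This gives
$$\mathbb E\sum_s\Big\|\sum_{t:s_t=s}(y_t-\hat y_t)\Big\|\le\frac{\mathbb En}{2\alpha}+\frac{\tau T_0}8.$$
Combining these bounds with (8),
$$\mathbb E\sum_s\Big\|\sum_{t:s_t=s}(y_t-p_s)\Big\|\le4\tau T_0+\mathbb E\Big[\frac n\alpha-\frac{\tau Qn}2+3Q(\theta n+D)\Big]\le5\tau T_0.\tag{10}$$
The last step uses $1/\alpha=\tau Q/8$, $3\theta\le\tau/8$ and $3QD\le\tau T_0$.

Fix any $\phi$. The vector $v(\phi(M(p_s)))-v(M(p_s))$ has norm at most $4d$, and its inner product with $p_s$ is nonpositive. So the realized swap regret is at most $4d$ times the sum in (10), plus $4$ for each exploration day. Its expectation is at most $20d\tau T_0+4\tau T_0\le24d\tau T_0$. ∎

### F.2 Implementation

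An epoch involves at most $n_0$ reads, whatever the batch length is. There are three numerical tasks.

1. **Step 1 of Algorithm 2.** This is a bilinear game between a ball and a simplex. Solving it to duality gap $\tau$ yields (a) or (b).

2. **The quantities $w(Y)$, $c(Y)$ and $\mathsf H(Y)$.** We estimate them to error $\delta W_{j-1}$ by sampling $g$, keeping the estimates of $c(Y)$ in $Y$ and those of $\mathsf H(Y)$ positive semidefinite. We close a window when its estimated width exceeds $(1-\eta/2)W_{j-1}$. The estimates still satisfy (7). Using them changes the Gaussian term in (2) by $O(\sqrt d\,\ell V\delta)$, which $\delta'$ absorbs. A Cholesky factor can replace $\Sigma_h^{1/2}$.

3. **The minimization of (2).** Work in the original coordinates. Let $v_s$ be the arguments of $\psi$, and let $X$ be the Gaussian vector in (2). Then (2) equals
$$\max_{\|a_s\|\le1,\ |e_s|\le2V}\Big\{\operatorname{avg}_s(\langle a_s,v_s\rangle+e_s)-\mathbb E\max_s(\langle a_s,X\rangle+e_s)\Big\}.$$
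For one inequality, take tangents to $\psi$ at the $v_s$, with $\psi(0)=0$. For the other, let $\psi$ be the maximum of the affine functions. This is a Lipschitz convex–concave problem with sampled subgradients. Stochastic mirror descent solves it to error $\delta$ in polynomial time [NJLS09], and $\delta'$ absorbs this error.

All these tasks, including the price updates for deposits, take $\mathrm{poly}(n_0)$ operations per epoch and succeed together with probability at least $1-\tau$. Let $T_b$ be this number of operations, and cap the computation at $T_b$. The learner performs one operation per *idle* day, on which she plays arbitrarily. Every other day needs one sample from $\pi$, one price update and one oracle call.

### F.3 Proof of Theorem 4.2

By Theorem 3.3, $T_0=n_0T_b=\exp(O(\sqrt d\log^4(d/\epsilon)))$. Let $X_i\in[0,2T_0]$ be the realized swap regret on the non-idle days of epoch $i$.

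Compare the epoch with one in which failed numerical tasks are corrected. By Lemma 3.2, the conditional mean of $X_i$ given earlier epochs is at most $24d\tau T_0+2\tau T_0\le\epsilon T_0/4$. Since $e^x\le1+2x$ on $[0,1]$, the conditional mean of $e^{X_i/(2T_0)}$ is at most $e^{\epsilon/4}$. Markov's inequality then gives, with probability at least $1-\beta$,
$$\sum_{i\le T/T_0}X_i\le\epsilon T/2+2T_0\log(1/\beta).$$

Realized swap regret is subadditive over disjoint sets of days. Each epoch has at most $T_b\le\epsilon T_0/4$ idle days, and each of them costs at most $2$. The last incomplete epoch costs $O(T_0)$. The total is at most $\epsilon T+O(T_0\log(1/\beta))$. ∎
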